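# On the rotational bias of two-layer linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on an orthogonally initialized two-layer linear network converges to a minimizer of a log-determinant potential. This determines the weights only up to a rotation of the hidden layer, and we ask which rotation is selected. For whitened inputs it is the identity. For arbitrary inputs, we prove that its $j$-th largest angle is $O(1/j)$, uniformly in the dimension and the conditioning of the data. The worst case is asymptotic to $H/(\pi j)$, where $H$ is explicit and comparable to the log-determinant itself. This rate is attained whenever the signal is spread over sufficiently many scales of the input spectrum, and it also governs the singular values of the weight update. For scalar regression on such data, we obtain both trained layers in closed form. They show that a small initialization scale $\gamma$ rotates about $\log(1/\gamma)$ directions through angles of order one.

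## 1 Introduction

Theories of implicit bias usually describe the function a network learns, or the Gram matrix of its features. Several uses of a trained network depend on more than this. Low-rank adaptation [Hu et al., 2022], for instance, concerns the *difference* between final and initial weights. Two networks with the same function and the same Gram matrix can have very different updates.

Two-layer linear networks let us isolate the missing information. Varre et al. [2023] show that gradient flow from an orthogonal initialization of scale $\gamma$ reaches a point of

$$\operatorname*{argmin}_{XW_1W_2=Y}\ \tfrac12\|W_1\|^2+\tfrac12\|W_2\|^2-\gamma\log\det(W_1W_1^\top).\tag{1.1}$$

With $k$ outputs, at most $k$ singular values of the hidden layer move. However, (1.1) is invariant under rotations of the hidden space, so it has a continuum of minimizers. *Which one does the flow reach, and what happens to the directions whose singular values never move?*

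We show that these directions rotate, and that their angles obey a precise law.

(i) Theorem 3.1 bounds the angles independently of the input covariance, for every $k$ and $\gamma$. It gives their exact worst-case asymptotics and a large class of datasets attaining them.

(ii) Theorem 3.2 identifies the selected minimizer on this class for scalar regression. Corollary 3.1 deduces the distribution of the angles at small initialization.

(iii) Proposition 4.1, a by-product, extends the conditioning-free convergence rate of Varre et al. from scalar to vector regression.

Section 2 fixes the setting, Section 3 presents the results and the main lemmas, and Section 4 discusses their scope. The appendix contains complete proofs.

### 1.1 Related Work

One line of work studies the limits and dynamics of linear networks. Azulay et al. [2021] and Min et al. [2021] describe the limiting predictor, and Varre et al. [2023] the parameters up to rotation. The exact solutions of Saxe et al. [2014], Braun et al. [2022] and Dominé et al. [2025] use whitened inputs. Anisotropic inputs are considered by Watanabe et al. [2026], who study training dynamics and generalization, and by Nakamuta and Teramae [2026], who study the spectrum of the representation. To our knowledge, the spectrum of the selected rotation has not been determined.

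A second line concerns the rank of weight updates. The closest result is that of Yaras et al. [2023]: with whitened inputs and orthogonal initialization, learning in a deep linear network is confined to subspaces of dimension $2k$. They leave other inputs for future work. Xu et al. [2026] prove an approximate version for smooth activations, again with whitened inputs. At depth two, we give the sharp statement that survives with no assumption on the input covariance.

## 2 Preliminaries and problem setup

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius or Hilbert–Schmidt norm. Singular values $\sigma_j$ are listed in decreasing order and padded with zeros. We often use $\sigma_j(M)\le\|M\|/\sqrt j$ and Ky Fan's inequality

$$\sigma_{i+j-1}(M+M')\le\sigma_i(M)+\sigma_j(M').\tag{2.1}$$

**Gradient flow and initialization.** Let $X\in\mathbb R^{n\times d}$ and $Y=X\beta_*$, where $0\ne\beta_*\in\mathbb R^{d\times k}$ is the minimum-norm interpolator. We run gradient flow on $\mathcal L=\frac12\|XW_1W_2-Y\|^2$ from

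$$W_1(0)=\sqrt{2\gamma}\,P,\qquad PP^\top=I_d,\qquad W_2(0)=0.$$

**The hidden rotation.** By Varre et al. [2023, Theorem 3.1 and Lemmas 3.1–3.2], the flow converges and

$$W_1^\infty=MQP,\qquad W_2^\infty=P^\top Q^\top M^{-1}\beta_*,\qquad M=\Big(\gamma I+\sqrt{\gamma^2I+\beta_*\beta_*^\top}\Big)^{1/2},$$

for some $Q\in SO(d)$. All choices of $Q$ give the same value in (1.1). The one nearest to the initialization is $Q=I$, and it is selected when $X^\top X=I$.

The *angles* $\pi\ge\varphi_1\ge\varphi_2\ge\dots\ge0$ are the absolute values of the arguments of the eigenvalues of $Q$, padded with zeros. Thus $\sigma_j(Q-I)=2\sin(\varphi_j/2)$. The *relative update* $\Delta$ is defined by

$$W_1^\infty-W_1(0)=\Delta\,W_1(0).$$

Since $M-\sqrt{2\gamma}I$ has rank at most $k$,

$$\operatorname{rank}\big(\Delta-(Q-I)\big)\le k.\tag{2.2}$$

**Spread of the signal.** We work in an orthonormal basis where $\Sigma=X^\top X=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$. Let $b_i$ be the rows of $B=\beta_*/(2\gamma)$, and set

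$$m=\|B\|^2,\qquad \delta=\frac1m\max_{\mu\in2^{\mathbb Z}}\ \sum_{\mu\le\lambda_i<2\mu}|b_i|^2 .$$

So $\delta$ is the largest fraction of the signal carried by one octave of the spectrum. For example, $\lambda_i=1/i$ and $|b_i|^2\propto1/i$ give $\delta=O(1/\log d)$.

Throughout, $s(x)=\frac12+\sqrt{\frac14+x}$. The letter $K$ denotes a constant of the form $c(1+m)^c$, where $c$ is absolute and may change between occurrences. In particular, $K$ does not depend on $n,d,k$ or the $\lambda_i$.

## 3 Main result: the angles and the selected minimizer

### 3.1 A law for the angles

Fix $k$, $\gamma$ and the singular values of $\beta_*$. Let $\mathcal P$ be the class of all problems with these parameters, in all dimensions. Define

$$H=\operatorname{tr}h(B^\top B),\qquad h(x)=2\log s(x)-1+\frac1{s(x)}.\tag{3.1}$$

**Theorem 3.1.** *The following hold for every $k$ and every $\gamma>0$.*

*(i) For every dataset and every $j\ge2k$, we have $\varphi_j\le K/j$.*

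*(ii) The worst case satisfies*

$$\lim_{j\to\infty}\ j\,\sup_{\mathcal P}\varphi_j=\frac H\pi .$$

*(iii) Along any sequence of problems in $\mathcal P$ and indices $j$ such that $j\to\infty$ and $j\delta\to0$, we have $j\varphi_j\to H/\pi$.*

*Statements (ii) and (iii) also hold with $\sigma_j(\Delta)$ in place of $\varphi_j$.*

**Interpretation of the theorem.** The eigenvalues of $s(B^\top B)$ that exceed one are exactly those of $W_1^\infty W_1^{\infty\top}/(2\gamma)$. Since $0\le1-1/s\le\log s$,

$$\log\det\frac{W_1^\infty W_1^{\infty\top}}{2\gamma}\ \le\ H\ \le\ 2\log\det\frac{W_1^\infty W_1^{\infty\top}}{2\gamma}.$$

The log-determinant in (1.1) is invariant under rotations, yet it measures how much rotation training can produce. In the lazy limit $\gamma\to\infty$ we have $H\sim\|\beta_*\|^2/(4\gamma^2)$. In the rich limit $\gamma\to0$ we have $H\sim2\operatorname{rank}(\beta_*)\log(1/\gamma)$.

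Part (iii) is a universality statement. Once the signal is spread out, the constant depends neither on the eigenvalues of the covariance nor on how the signal is allocated among them.

**Comparison with low-rank updates.** For whitened inputs, $\Delta$ has rank at most $k$. By (ii), the rank needed to approximate $\Delta$ within $\varepsilon$ in operator norm, in the worst case over $\mathcal P$, is

$$(1+o(1))\,\frac{H}{\pi\varepsilon}\qquad(\varepsilon\to0).$$

Updates are therefore compressible at a rank independent of dimension and conditioning. Their tail is nevertheless harmonic, so their nuclear norm is unbounded over $\mathcal P$, even with one output.

### 3.2 Description of the minimizer

For $k=1$, put

$$s_i=s\Big(\sum_{\lambda_j\ge\lambda_i}b_j^2\Big),\qquad s_*=s(m),\qquad \nu(r)=r^{3/2}e^{1/(2r)}.$$

**Theorem 3.2.** *[Scalar regression] Let $k=1$.*

*(a) **Explicit bound.** For every dataset and every $j\ge2$,*

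$$\varphi_j\le\frac{18}{j}\operatorname{arcsinh}^2\big(\|\beta_*\|/\gamma\big).$$

*(b) **Closed form.** Write $W_2^\infty=\sqrt{2\gamma}\,P^\top a$. Then $|a-a^\sharp|+\|\Delta-\Delta^\sharp\|\le K\delta^{1/4}$, where*

$$a^\sharp_j=\frac{\nu(s_*)}{s_*}\frac{b_j}{\nu(s_j)},\qquad
\Delta^\sharp_{ij}=\frac{b_ib_j}{\nu(s_j)}\left[\mathbb 1_{\lambda_j\ge\lambda_i}\frac{\nu(s_i)}{s_i^2}-\int_{\max(s_i,s_j)}^{s_*}\frac{\nu(r)}{2r^3}\,dr\right].$$

The eigenvalues enter these formulas only through their order. Thus the weights record the order in which the principal components were learned, although the predictor and the Gram matrix $W_1^\infty W_1^{\infty\top}$ do not.

**Corollary 3.1.** *[Angles in the rich regime] There is an absolute constant $c$ with the following property. Let $k=1$, fix $\|\beta_*\|$, and let $\gamma\to0$ along problems with $\delta\le\gamma^c$. Then, for every $\varphi\in(0,\pi)$,*

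$$\#\{j:\varphi_j>\varphi\}\ \sim\ \frac1\pi\cot\Big(\frac\varphi2\Big)\log\frac1\gamma .$$

**Discussion.** At small $\gamma$ the hidden layer has one large singular value, and all the others stay at $\sqrt{2\gamma}$. The corollary shows that this bulk still moves substantially relative to its own scale. About $\frac1\pi\log(1/\gamma)$ directions turn through more than a right angle.

### 3.3 Sketch of the proofs

From now on, time is multiplied by $2\gamma$. Set

$$Z=\frac{W_1P^\top}{\sqrt{2\gamma}},\quad A=\frac{PW_2}{\sqrt{2\gamma}},\quad \beta=ZA,\quad R=\Sigma(B-\beta),\quad L=\tfrac12\|\Sigma^{1/2}(B-\beta)\|^2 .$$

Then $\dot Z=RA^\top$, $\dot A=Z^\top R$ and $\Delta=Z(\infty)-I$. We complete this system by defining $U,V$ through

$$g=\begin{pmatrix}Z&U\\A^\top&V\end{pmatrix},\qquad \dot g=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}g,\qquad g(0)=I_{d+k}.$$

Coordinates with $\lambda_i=0$ have $b_i=0$, and $g$ acts on them as the identity, so we discard them.

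With $J=\operatorname{diag}(I_d,-I_k)$, differentiation gives $g^\top Jg=J$, hence also $gJg^\top=J$. This form of the balance law appears in Zhang and Peyré [2026]. For $k=1$, $g$ is a composition of Lorentz boosts and $Q$ is its Thomas–Wigner rotation. Blockwise,

$$\begin{gathered}ZZ^\top=I+UU^\top,\qquad V^\top V=I+U^\top U,\qquad VV^\top=I+A^\top A,\\ \beta=UV^\top,\qquad Z^\top U=AV.\end{gathered}\tag{3.2}$$

In particular, $(U,V)$ is itself a gradient flow of $L$. The matrix $S=VV^\top\succeq I$ satisfies $S^2-S=\beta^\top\beta$, so $S=s(\beta^\top\beta)$.

We write $U_i,R_i,\beta_i$ for rows, and set $e_i=b_i-\beta_i$ and $T_i=1/\lambda_i$. The signal being learned near time $t$ is measured by

$$p(t)^2=\sum_i|b_i|^2\min\Big(\lambda_it,\frac1{\lambda_it}\Big),\qquad\text{so that}\quad \int_0^\infty p^2\frac{dt}t=2m,\quad p^2\le6m\delta.$$

**Lemma 3.1.** *(a) $|U_i|\le|b_i|\min(1,\sqrt{\lambda_it})$, and $Z,A,U,V$ have operator norm at most $\sqrt{1+m}$.*

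*(b) $\int_0^TL\,dt+TL(T)\le m$ for every $T$.*

*(c) $\|\dot V\|\le pq/t$ for a function $q$ with $\int_0^\infty q^2\,dt/t\le K$. Moreover,*

$$\int_0^\infty\|\dot V\|\,dt\le\sum_{T\in2^{\mathbb Z}}\Big(T\int_T^{2T}\|\dot V\|^2dt\Big)^{1/2}\le K.$$

For an integrable curve $F:[0,\infty)\to\mathbb R^{d\times k}$, define

$$\|F\|_{\rm len}=\int_0^\infty\|F\|\,dt,\qquad \|F\|_{\rm row}^2=\sum_i\Big(\int_0^\infty|F_i|\,dt\Big)^2.$$

Minkowski's inequality gives $\|F\|_{\rm row}\le\|F\|_{\rm len}$. Lengths of gradient trajectories have no bound uniform in dimension and conditioning, even for quadratic losses [Gupta et al., 2021]. The next lemma shows that the row norm does. Let

$$G(t)=\sum_{T_i\le t}b_i^\top b_i,\qquad S^{(i)}=s(G(T_i)),\qquad \hat R_i(t)=\lambda_ib_i\exp(-\lambda_itS^{(i)}).$$

**Lemma 3.2.** *We have $\|R-\hat R\|_{\rm len}\le K$. Consequently, $\|R\|_{\rm row}\le K$.*

The row norm controls the spectrum of iterated integrals. Define

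$$\mathcal I(F,F')=\iint_{r<t}F(t)F'(r)^\top dr\,dt,\qquad (\mathcal T_Fw)(t)=\int_0^tF(u)\int_0^uF(r)^\top w(r)\,dr\,du .$$

Here $w$ is a bounded continuous path in $\mathbb R^d$, with norm $\|w\|_\star^2=\sum_i\sup_tw_i(t)^2$.

**Lemma 3.3.** *Let $j\ge k$ and $\varepsilon_j(F)=\|F\|_{\rm row}^2/(\pi(j-k/2))$.*

*(a) $\|\mathcal T_Fw\|_\star\le\varepsilon_j(F)\|w\|_\star$ on a subspace of codimension less than $j$. In particular, $\sigma_j(\mathcal I(F,F))\le\varepsilon_j(F)$.*

*(b) $\sigma_j(\mathcal I(F,F'))\le2\|F\|_{\rm row}\|F'\|_{\rm row}/j$.*

*(c) For $N\ge1$, both $\mathcal I(F,F')$ and $\mathcal I(F',F)$ satisfy $\sigma_{(k+1)N}\le\|F\|_{\rm len}\|F'\|_{\rm row}N^{-3/2}$.*

By (c), errors of bounded length are invisible at order $1/j$. This reduces the nonlinear problem to a Cauchy-type matrix.

**Lemma 3.4.** *Let $\xi_i=b_i(S^{(i)})^{-1}$ and $C_{ij}=\langle\xi_i,\xi_j\rangle\,\lambda_j/(\lambda_i+\lambda_j)$. Then $j\,\sigma_j(\Delta-C)\to0$ as $j\to\infty$, uniformly over $\mathcal P$.*

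**An outline of the proof of Theorem 3.1.** When $\delta$ is small, $C$ is close to a Volterra operator whose singular values behave as $\sum_i|\xi_i|^2/(\pi j)$. The numerator is a Riemann sum for $\int\operatorname{tr}(s(G)^{-2}dG)$. The integrand is an exact differential, with integral $H$, which explains the universality.

## 4 Further thoughts and perspectives

**Convergence without a mirror flow.** Varre et al. [2023, Lemma C.8] obtain a $1/t$ rate independent of conditioning when $k=1$. Their argument uses a mirror flow on the predictor that is specific to that case. Lemma 3.1 removes the restriction.

**Proposition 4.1.** *For every $k$ and every dataset, $\mathcal L(t)\le\|\beta_*\|^2/(4\gamma t)$ in the original time variable.*

*Proof.* Since $L$ decreases, Lemma 3.1(b) gives $2TL(T)\le m$. Now use $\mathcal L(t)=4\gamma^2L(2\gamma t)$. ∎

**Limitations and Future Work.** The upper bounds hold for all data, whereas the matching asymptotics require very ill-conditioned inputs. Indeed, $1/\delta\le2+\log_2\kappa$, where $\kappa$ is the condition number of $\Sigma$ on its range. We have no formula for $Q$ when the signal occupies only a few octaves, and Theorem 3.1(ii) comes without a rate. For $k=1$ and small $\gamma$, the bound in Theorem 3.2(a) exceeds the asymptotic constant by one logarithmic factor. For $k>1$, our non-asymptotic bound is only polynomial in $1/\gamma$. Greater depth and finite step sizes are not treated.

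## Organization

Appendix A derives the theorems and the corollary from the lemmas. Appendix B proves the lemmas, including two auxiliary ones, B.1 and B.2.

## A Main Proofs

### Proof of Theorem 3.1

(i) Write $\mathcal T=\mathcal T_R$ and $\varepsilon_j=\varepsilon_j(R)$, and suppose $\varepsilon_j<1$. For $f\in\mathbb R^d$, the path $w=Z(\cdot)f$ solves $w=f+\mathcal Tw$. Therefore

$$\Delta f=(\mathcal Tw)(\infty),\qquad(\Delta-\mathcal I(R,R))f=(\mathcal T^2w)(\infty).$$

Requiring $w$ to lie in the subspace of Lemma 3.3(a) imposes fewer than $j$ linear conditions on $f$. It gives $\|\mathcal Tw\|_\star\le\varepsilon_j(|f|+\|\mathcal Tw\|_\star)$. Requiring the same of $\mathcal Tw$ imposes fewer than $j$ further conditions. By the min-max principle,

$$\sigma_j(\Delta)\le\frac{\varepsilon_j}{1-\varepsilon_j},\qquad\sigma_{2j-1}\big(\Delta-\mathcal I(R,R)\big)\le\frac{\varepsilon_j^2}{1-\varepsilon_j}.\tag{A.1}$$

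Now take any $j\ge2k$. If $\varepsilon_{j-k}\le\frac12$, then (2.2) gives $\varphi_j\le\frac\pi2\sigma_{j-k}(\Delta)\le\pi\varepsilon_{j-k}$. Otherwise $\varphi_j\le\pi\le2\pi\varepsilon_{j-k}$. In both cases

$$\varphi_j\le8\|R\|_{\rm row}^2/j,\tag{A.2}$$

and Lemma 3.2 concludes.

(ii), upper bound. Let $H_0=\sum_i|\xi_i|^2$. We have $h'=s^{-2}$ and $-2\le h''\le0$. Hence $\operatorname{tr}h$ is concave on positive semidefinite matrices, with a 2-Lipschitz gradient. Let $0=G_0\preceq G_1\preceq\cdots$ be the successive values of $G$, and put $D_\alpha=G_\alpha-G_{\alpha-1}$. Since $\sum_\alpha\|D_\alpha\|^2\le m^2\delta$,

$$H_0=\sum_\alpha\langle h'(G_\alpha),D_\alpha\rangle\le H\le\sum_\alpha\langle h'(G_{\alpha-1}),D_\alpha\rangle\le H_0+2m^2\delta.\tag{A.3}$$

Direct integration gives $C=\mathcal I(F,F)$ for $F_i=\lambda_ie^{-\lambda_it}\xi_i$, and $\|F\|_{\rm row}^2=H_0$. Lemma 3.3(a) then gives $\sigma_j(C)\le H/(\pi(j-k/2))$.

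A perturbation with singular values $o(1/j)$ does not affect a $1/j$ asymptotic. To see this, apply (2.1) with index $\lceil\eta j\rceil$ on the perturbation, let $j\to\infty$, and then let $\eta\to0$. Lemma 3.4 thus yields $\limsup_j j\sup_{\mathcal P}\sigma_j(\Delta)\le H/\pi$.

(iii) On $[0,d]$, put $\xi(x)=\xi_{\lceil x\rceil}$. Let $\mathcal W$ be the operator with kernel $\langle\xi(x),\xi(y)\rangle\mathbb 1_{y<x}$. On the support of $\xi$, the isometry $f\mapsto f\xi^\top/|\xi|$ shows that $\mathcal W$ has the same nonzero singular values as the operator of Lemma B.1 with $\Gamma=\xi^\top\xi$. By that lemma and (A.3), $j\sigma_j(\mathcal W)\to H/\pi$.

Identify $C$ with the kernel $C_{\lceil x\rceil\lceil y\rceil}$. On the cell $(i,i')$, the two kernels differ by at most $|b_i||b_{i'}|\min(\lambda_i/\lambda_{i'},\lambda_{i'}/\lambda_i)$. Summing over $i'$ one octave at a time,

$$\|C-\mathcal W\|^2\le m^2\delta\sum_{z\in\mathbb Z}\min(1,4^{1-|z|})\le4m^2\delta .$$

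For fixed $\eta>0$, it follows that $j\sigma_{\lceil\eta j\rceil}(C-\mathcal W)\le2m\sqrt{j\delta/\eta}\to0$. The perturbation argument above, applied in both directions, gives $j\sigma_j(\Delta)\to H/\pi$.

(ii), lower bound. Let $N=j^2$ and $n=d=kN$. Form $\beta_*$ by stacking $N$ copies of the $k\times k$ diagonal matrix of prescribed singular values, divided by $\sqrt N$. Let $\Sigma$ equal $2^{-\alpha}I_k$ on the $\alpha$-th copy. Then $\delta=j^{-2}$, so (iii) applies.

Finally, (2.2) and $2\sin(\varphi/2)\sim\varphi$ transfer both limits to the angles. ∎

### Proof of Theorem 3.2

(a) Combine (A.2) with Lemma B.2.

(b) By Lemma B.2, the scalar $S$ increases from $1$ to $s_*$. Let $\bar\beta_i(t)=b_i\mathbb 1_{t\ge T_i}$. We write $\approx$ for equality up to $K\delta^{1/4}$ in norm, uniformly in time.

*Step 1: the predictor follows $\bar\beta$.* We have $\dot e_i=-\lambda_iSe_i-U_i\dot V$. Lemma 3.1 and Cauchy–Schwarz give

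$$|e_i(t)|\le|b_i|\Big(e^{-\lambda_it}+\int_0^te^{-\lambda_i(t-r)}\sqrt{\lambda_ir}\,p(r)q(r)\frac{dr}r\Big)\le|b_i|\big(e^{-\lambda_it}+K\sqrt\delta\big).$$

Use this when $t\ge T_i$, and use $|\beta_i|\le K|b_i|\sqrt{\lambda_it}$ otherwise. Since $p^2\le6m\delta$,

$$|\beta-\bar\beta|+|S^2-S-G|\le K\sqrt\delta.\tag{A.4}$$

*Step 2: changing the integrator.* Let $E$ be a right-continuous vector path with $E(0)=0$, $\sup|E|\le K\sqrt\delta$ and $\sum_i\operatorname{Var}(E_i)^2\le K$, where $\operatorname{Var}$ is total variation. We claim that

$$\int_0^tdE\,A^\top/S\approx0.\tag{A.5}$$

By (3.2), $A/S=Z^\top\beta/S^2$, which is a $K$-Lipschitz function of $(Z,U)$ along the trajectory. Since $\dot Z=RA^\top$ and $\dot U=RV$, its oscillation on an interval $I$ is at most $K\|R\mathbb 1_I\|_{\rm row}$. Moreover,

$$\|R\mathbb 1_I\|_{\rm row}^2\le\sum_i\Big(\int_0^\infty|R_i|\Big)\int_I|R_i|,$$

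and the right side is an atomless measure of mass at most $K$. We can therefore cut time into $N$ intervals, on each of which the oscillation is at most $K/\sqrt N$.

Freezing $A/S$ on each interval changes row $i$ of the integral by at most $K\operatorname{Var}(E_i)/\sqrt N$. Summation by parts bounds the frozen integral by $K\sqrt{\delta N}$. Taking $N=\lceil\delta^{-1/2}\rceil$ proves (A.5).

The claim applies to $E=S^2-S-G$. It also applies to $E=\beta-\bar\beta$, because $\dot\beta_i=SR_i+U_i\dot V$ gives $\|\dot\beta\|_{\rm row}\le K$.

*Step 3: a closed equation.* Since $R=\dot\beta/S-\beta\dot S/(2S^2)$, Steps 1 and 2 give

$$Z(t)\approx I+\int_0^t\Big(\frac{d\bar\beta}S-\frac{\bar\beta\,dS}{2S^2}\Big)A^\top.\tag{A.6}$$

Insert this in $SA=Z^\top\beta\approx Z^\top\bar\beta$, and note that $\langle\bar\beta(t),\bar\beta(r)\rangle=G(r)$ for $r\le t$. Then replace $G$ by $S^2-S$, using (A.4) and (A.5):

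$$SA\approx\bar\beta+\int_0^tA\Big(\frac{dG}S-\frac{G\,dS}{2S^2}\Big)\approx\bar\beta+\int_0^tSA\,\frac{3S-1}{2S^2}\,dS .$$

The last differential is $d\log\nu(S)$. Gronwall's lemma, whose factor here is $\nu(s_*)/\nu(1)\le K$, yields

$$S(t)A(t)\approx\Big(\bar\beta_j(t)\frac{\nu(S(t))}{\nu(S(T_j))}\Big)_{j}.$$

Substitute this in (A.6), which costs at most $K|b_i|\delta^{1/4}$ in row $i$, and let $t\to\infty$. We obtain the stated formulas with $S(T_i)$ in place of $s_i$. By (A.4), these numbers differ by at most $K\sqrt\delta$. The coefficients of $b_j$ and $b_ib_j$ are $K$-Lipschitz in them, which completes the proof. ∎

### Proof of Corollary 3.1

Cut $[0,m]$ into consecutive cells $J_i$ of length $b_i^2$. For $b_i\ne0$, identify the $i$-th basis vector with $\mathbb 1_{J_i}/b_i$. On $J_i$ we have $|s(x)-s_i|\le m\delta$, and pairs of cells with equal eigenvalues have total area at most $m^2\delta$. Hence $\Delta^\sharp$ is within $K\sqrt\delta$, in Hilbert–Schmidt norm, of the operator with kernel

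$$\frac1{\nu(s(y))}\Big[\mathbb 1_{y<x}\frac{\nu(s(x))}{s(x)^2}-\int_{s(\max(x,y))}^{s_*}\frac{\nu(r)}{2r^3}dr\Big].$$

Using $\nu(r)=r^{3/2}(1+O(1/r))$ and $s(y)^2=y+s(y)$, this kernel equals

$$-\frac{\mathbb 1_{x<y}}{1+y}+\frac{s_*^{-1/2}}{\nu(s(y))}+O\big((1+x)^{-3/4}(1+y)^{-3/4}\big),$$

with an absolute implied constant. The second term has rank one, and the third is square integrable on $[0,\infty)^2$.

Choose $c$ so that $K\delta^{1/4}\to0$. Up to rank two and a bounded Hilbert–Schmidt error, $I-Q$ is then the operator $\mathcal H$ with kernel $\mathbb 1_{x<y}/(1+y)$. This is a truncated adjoint Cesàro operator [Brown et al., 1965].

A logarithmic change of variables makes $\mathcal H$ unitarily equivalent to the kernel $e^{-(y-x)/2}\mathbb 1_{x<y}$ on $[0,T]$, where $T=\log(1+m)\sim2\log(1/\gamma)$. Its inverse is $f\mapsto f/2-f'$ with $f(T)=0$, and

$$\int_0^T(f/2-f')^2=\int_0^T\big(f'^2+f^2/4\big)+f(0)^2/2 .$$

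Comparison with Neumann and Dirichlet conditions at $0$ gives $\sigma_j(\mathcal H)=(\frac14+\omega_j^2)^{-1/2}$, with $(j-\frac12)\pi\le\omega_jT\le j\pi$. So $\frac T{2\pi}\cot(\varphi/2)+O(1)$ singular values of $\mathcal H$ exceed $2\sin(\varphi/2)$.

For each $\eta>0$, the error operator has a bounded number of singular values above $\eta$. Apply (2.1) in both directions, divide the counts by $T$, let $\gamma\to0$, and then let $\eta\to0$. ∎

## B Supporting Lemmas

### Proof of Lemma 3.1

(a) From $\dot U=RV$,

$$\tfrac d{dt}|U_i|^2=2\lambda_i\langle\beta_i,e_i\rangle=\lambda_i\big(|b_i|^2-|\beta_i|^2-|e_i|^2\big).\tag{B.1}$$

Since $|\beta_i|\ge|U_i|$, we get $|U_i|^2\le|b_i|^2(1-e^{-\lambda_it})$. The operator norm bounds follow from (3.2).

(b) Let $y^2=\|\dot U\|^2+\|\dot V\|^2=-\dot L$, so that $y\ge\|R\|$. Integrating (B.1) gives $\int_0^{T_i}\lambda_i|e_i|^2\le|b_i|^2$. For $t\ge T_i$, we have $\lambda_i|e_i|^2\le t|R_i|^2$. Therefore

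$$2\int_0^TL\le m+\int_0^Tty^2=m+\int_0^TL-TL(T).$$

This proves (b), and also $\int_0^\infty ty^2\le m$.

(c) Differentiating,

$$\tfrac12\tfrac d{dt}y^2=-\|\Sigma^{1/2}\dot\beta\|^2+2\langle R,\dot U\dot V^\top\rangle\le-\|\Sigma^{1/2}\dot\beta\|^2+y^3.\tag{B.2}$$

The flow is not stationary, so $y>0$ and $\dot y\le y^2$. Hence $1/y(r)\le1/y(t)+t-r$ for $r\le t$. With $x=ty(t)$, this gives

$$m\ge\int_0^try(r)^2dr\ge x-\log(1+x),$$

so $ty\le2m+1$. Multiplying (B.2) by $t^2$ and integrating,

$$\int_0^\infty t^2\|\Sigma^{1/2}\dot\beta\|^2\le\int_0^\infty ty^2(1+ty)\le K.$$

Also $\|\dot\beta\|\le Ky$. Thus $q^2=t^2\sum_i(1+\lambda_it)|\dot\beta_i|^2$ satisfies $\int q^2dt/t\le K$.

Next, $U^\top\dot\beta=\dot V^\top S+U^\top U\dot V^\top$. Pairing this identity with $\dot V^\top$ gives $\|\dot V\|\le\|U^\top\dot\beta\|$. By (a) and Cauchy–Schwarz,

$$\|\dot V\|\le\sum_i|U_i||\dot\beta_i|\le pq/t .$$

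Finally, $p^2$ varies by a factor of at most two on $[T,2T]$. Hence $\sum_{T\in2^{\mathbb Z}}\sup_{[T,2T]}p^2\le K$, and Cauchy–Schwarz over $T$ gives the last claim. ∎

### Proof of Lemma 3.2

Let $\bar S=s(G)$. The function $s$ is 1-Lipschitz, hence also 1-Lipschitz for the Frobenius norm on positive semidefinite matrices. Lemma 3.1(a) gives

$$\|S-\bar S\|\le\sum_{T_i>t}|\beta_i|^2+\sum_{T_i\le t}(|\beta_i|+|b_i|)|e_i|\le K\big(p^2+p\sqrt{tL}\big).$$

By Lemma 3.1(b), it follows that $\int_0^\infty\|S-\bar S\|\,dt/t\le K$.

The row $D_i=(R_i-\hat R_i)/\lambda_i$ starts at zero and solves

$$\dot D_i=-\lambda_iD_iS-\hat R_i(S-S^{(i)})-U_i\dot V^\top .$$

Since $S,S^{(i)}\succeq I$, Duhamel's formula gives $|R_i-\hat R_i|\le|b_i|(f_i^1+f_i^2+f_i^3)$, where

$$f_i^1=\lambda_i^2e^{-\lambda_it}\int_0^t\|S-\bar S\|\,dr,\qquad f_i^2=\lambda_i^2e^{-\lambda_it}\int_0^t\|G(r)-G(T_i)\|\,dr,$$

$$f_i^3=\int_0^t\lambda_ie^{-\lambda_i(t-r)}\min\big(1,\sqrt{\lambda_ir}\big)\|\dot V(r)\|\,dr .$$

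*First term.* We have $f_i^1\le t^{-2}\int_0^t\|S-\bar S\|$. This bound is independent of $i$ and has integral at most $K$.

*Second term.* Consider the jump $b_j^\top b_j$ of $G$ at time $T=T_j$. Its contribution to $f_i^2$ is at most $|b_j|^2\lambda_i^2e^{-\lambda_it}$ times $\min(t,T)$ if $\lambda_iT\le1$, and times $(t-T)_+$ otherwise. Using $x^2e^{-x}\le1$ and $x^3e^{-x}\le2$, both are at most $2|b_j|^2\min(1/T,T/t^2)$. The sum of these bounds over $j$ is independent of $i$ and has integral $4m$.

*Third term.* Replace $\|\dot V\|$ by its restriction $\phi$ to one interval $[T,2T)$. Young's convolution inequality gives $\|f_i^3\|_{L^2}\le\|\phi\|_{L^2}$, so

$$\int_T^{4T}\Big(\sum_i|b_i|^2(f_i^3)^2\Big)^{1/2}dt\le\sqrt{3Tm}\,\|\phi\|_{L^2}.$$

For $t\ge4T$,

$$f_i^3\le\sqrt{2T}\lambda_i^{3/2}e^{-\lambda_it/2}\|\phi\|_{L^1}\le2\sqrt T\,t^{-3/2}\|\phi\|_{L^1}.$$

This range contributes at most $2\sqrt{Tm}\,\|\phi\|_{L^2}$. Summing over dyadic $T$ with Lemma 3.1(c) proves the length bound.

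The row bound follows because $\|\hat R\|_{\rm row}\le\sqrt m$. ∎

The next estimate belongs to the classical theory of Volterra operators and canonical systems [Gohberg and Kreĭn, 1970]. We include a proof by the matrix phase method of Atkinson [1964].

**Lemma B.1.** *Let $\Gamma$ be an integrable function on $[0,\infty)$ with values in the real positive semidefinite $k\times k$ matrices, and let $\Omega=\int\operatorname{tr}\Gamma>0$. The operator $\mathcal V\phi(t)=\Gamma(t)^{1/2}\int_0^t\Gamma^{1/2}\phi$ on $L^2$ satisfies*

$$\Big|\frac\Omega{\pi\sigma_j(\mathcal V)}-j\Big|\le\frac k2\qquad\text{for all }j.$$

*Proof.* Restricting to the range of $\int\Gamma$, we may assume that this matrix is invertible. Pairs with $z\mathcal V\phi=\psi$ and $z\mathcal V^*\psi=\phi$ correspond bijectively to solutions of

$$\dot u=-z\Gamma v,\qquad\dot v=z\Gamma u,\qquad v(0)=0,\quad u(\infty)=0,$$

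through $\phi=\Gamma^{1/2}u$ and $\psi=\Gamma^{1/2}v$.

Let $\Phi_t$ be the unitary solution of $\dot\Phi=\mathrm iz\Gamma\Phi$ with $\Phi_0=I$. It propagates $u+\mathrm iv$. The multiplicity of the singular value $1/z$ is therefore

$$\dim\ker\operatorname{Re}\Phi_\infty=\dim\ker(\Theta+I),\qquad\Theta=\Phi_\infty^\top\Phi_\infty .$$

We have $\partial_z\Phi_\infty=\mathrm i\Phi_\infty\Lambda$, where $\Lambda=\int\Phi_t^*\Gamma\Phi_t\,dt$. This matrix is positive definite, since $\Lambda x=0$ forces $\Phi_tx=x$ and $\Gamma x=0$ almost everywhere. Also $\partial_z\Theta=\mathrm i(\Lambda^\top\Theta+\Theta\Lambda)$. Hence the eigenphases $\vartheta_\alpha(z)$ of the analytic unitary family $\Theta$ increase strictly from zero. Their sum is $2z\Omega$, by Liouville's formula.

The number of singular values that are at least $1/z$ is thus $\sum_\alpha\lfloor\vartheta_\alpha/(2\pi)+1/2\rfloor$, which is within $k/2$ of $z\Omega/\pi$. Evaluate this at $z=1/\sigma_j$ and just below. ∎

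### Proof of Lemma 3.3

(a) Let $\rho_i=|F_i|/\int|F_i|$, and let $\Xi$ have rows $F_i/\sqrt{\rho_i}$, with the convention $0/0=0$. Then $\Gamma=\Xi^\top\Xi$ satisfies $\int\operatorname{tr}\Gamma=\|F\|_{\rm row}^2$. For a path $v$ in $\mathbb R^k$, Cauchy–Schwarz in each row gives

$$\Big\|\int_0^\cdot Fv\Big\|_\star\le\|\Gamma^{1/2}v\|_{L^2}.$$

Write the polar decomposition $\Xi=\Pi\Gamma^{1/2}$, and set $\phi=\Pi^\top(\sqrt{\rho_i}\,w_i)_i$. Then $F^\top w=\Gamma^{1/2}\phi$ and $\|\phi\|_{L^2}\le\|w\|_\star$. Taking $v=\int_0^\cdot F^\top w$ gives $\|\mathcal T_Fw\|_\star\le\|\mathcal V\phi\|_{L^2}$.

Now require $\phi$ to be orthogonal to the first $j-1$ right singular vectors of $\mathcal V$, and apply Lemma B.1. Constant paths $w$ give the bound on $\mathcal I(F,F)$.

(b) By homogeneity, assume that both row norms equal one. Apply (a) to the curve obtained by stacking $F$ and $F'$. Its iterated integral contains $\mathcal I(F,F')$ as a block.

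(c) Cut time into $N$ intervals $I_\alpha$ carrying equal shares of $\|F\|_{\rm len}$. Pairs $r<t$ in different intervals contribute a matrix of rank at most $kN$. Pairs within $I_\alpha$ contribute nuclear norm at most $N^{-1}\|F\|_{\rm len}\|F'\mathbb 1_{I_\alpha}\|_{\rm row}$, as one sees by integrating $F'$ first.

Since $\sum_\alpha\|F'\mathbb 1_{I_\alpha}\|_{\rm row}^2\le\|F'\|_{\rm row}^2$, these contributions total at most $\|F\|_{\rm len}\|F'\|_{\rm row}/\sqrt N$ in nuclear norm. Dividing by $N$ bounds the $N$-th singular value of their sum. ∎

### Proof of Lemma 3.4

Fix $\eta>0$. Call a matrix *negligible* if $\sigma_j\le c'j^{-3/2}$ for $j\ge c'$, where $c'$ depends only on $k,m,\eta$. By (2.1), a sum of boundedly many negligible matrices is negligible.

The matrix $\Delta-\mathcal I(R,R)$ is negligible by Lemma 3.2 and (A.1), whose derivation used only Lemma 3.3. By Lemmas 3.2 and 3.3(c), so is

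$$\mathcal I(R,R)-\mathcal I(\hat R,\hat R)=\mathcal I(R-\hat R,R)+\mathcal I(\hat R,R-\hat R).$$

It remains to compare $\mathcal I(\hat R,\hat R)$ with $C=\mathcal I(F,F)$, where $F_i=\lambda_ie^{-\lambda_it}\xi_i$.

Group the indices by the value of $\lfloor\operatorname{tr}G(T_i)/\eta\rfloor$. This produces at most $m/\eta+1$ groups of consecutive indices. Within a group, the matrices $S^{(i)}$ differ by at most $\eta$. Replace them by one representative $\tilde S$, and call the resulting curves $\hat R'$ and $F'$. Since

$$\|e^{-xS^{(i)}}-e^{-x\tilde S}\|\le\eta xe^{-x}\qquad\text{and}\qquad\|(S^{(i)})^{-1}-\tilde S^{-1}\|\le\eta,$$

both $\|\hat R-\hat R'\|_{\rm row}$ and $\|F-F'\|_{\rm row}$ are at most $\eta\sqrt m$. By Lemma 3.3(b), the replacement creates four error terms, each with $\sigma_j\le2\eta m/j$ for $j\ge k$.

For $i,i'$ in the same group, $\mathcal I(\hat R',\hat R')$ and $\mathcal I(F',F')$ have the same entry, namely

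$$b_i\tilde S^{-2}b_{i'}^\top\,\frac{\lambda_{i'}}{\lambda_i+\lambda_{i'}}.$$

We claim that each off-diagonal block of either matrix is negligible. Take two groups and a number $\mu$ separating their eigenvalues. All rows of both curves are bounded by $|b_i|\lambda_ie^{-\lambda_it}$. Hence the part $t\le1/\mu$ of the group with $\lambda_i\le\mu$ has length at most $\sqrt m$. So does the part $t\ge1/\mu$ of the group with $\lambda_i\ge\mu$, because there $\lambda_ie^{-\lambda_it}\le\mu e^{-\mu t}$.

By Lemma 3.3(c), deleting these two parts changes the block negligibly. The remaining curves are supported on opposite sides of $1/\mu$, so their iterated integral has rank at most $k$. This proves the claim.

Altogether, $\limsup_j j\sup_{\mathcal P}\sigma_{5j}(\Delta-C)\le8\eta m$. Let $\eta\to0$. ∎

**Lemma B.2.** *If $k=1$, then $S$ is increasing and $\|R\|_{\rm row}\le\frac32\operatorname{arcsinh}(\|\beta_*\|/\gamma)$.*

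*Proof.* Rows with $b_i=0$ vanish identically, so after sign changes we may assume $b_i>0$. Write $u=U$ and $\omega=1/V=(1+|u|^2)^{-1/2}$. In the time $d\tau=S\,dt$,

$$u_i'=\lambda_i(b_i\omega-u_i),\qquad R\,dt=\omega\,du .$$

Thus $u_i>0$ for $\tau>0$. Differentiating and solving for $u_i'$ gives

$$u_i'=\lambda_ib_ie^{-\lambda_i\tau}\chi(\lambda_i,\tau),\qquad\chi(\lambda,\tau)=1+\int_0^\tau e^{\lambda r}\omega'(r)\,dr .$$

For small $\tau>0$ we have $\langle u,u'\rangle>0$. Suppose it first vanishes at $\tau_0>0$. Then $\omega'<0$ on $(0,\tau_0)$ and $\omega'(\tau_0)=0$. So $\chi(\cdot,\tau_0)$ decreases from $\omega(\tau_0)>0$ to $-\infty$, and has a unique zero $\lambda_*$. At $\tau_0$,

$$\langle u,u'\rangle'=|u'|^2-\sum_i(\lambda_i-\lambda_*)u_iu_i'\ge|u'|^2>0,$$

where $u'\ne0$ because the equation for $u$ is autonomous. This is impossible at a first zero. Hence $|u|$ and $S$ increase, and $\omega$ decreases.

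It follows that $\chi(\lambda_i,\cdot)$ decreases. So $u_i$ increases until a time $\tau_i\le\infty$ and decreases afterwards. If $\tau_i<\infty$, then $u_i(\tau_i)=b_i\omega(\tau_i)$, and $\omega\le u_i/b_i$ after $\tau_i$. Consequently

$$\int_{\tau_i}^\infty\omega\,|du_i|\le\frac{u_i(\tau_i)^2}{2b_i}\le\frac12\int_0^{\tau_i}\omega\,du_i .$$

In all cases, $\int\omega\,|du_i|\le3\int\omega\,du_i$. Integrating by parts,

$$\tfrac13\|R\|_{\rm row}\le\Big|\int\omega\,du\Big|\le\omega(\infty)|u(\infty)|-\int|u|\,d\omega=\int\omega\,d|u|=\operatorname{arcsinh}|u(\infty)| .$$

Finally, $\|\beta_*\|/\gamma=2|u(\infty)|V(\infty)=\sinh\big(2\operatorname{arcsinh}|u(\infty)|\big)$. ∎
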